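# Efficiency of linear sieve maximum likelihood estimation with o(n^{3/4}) parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** General likelihood theory supports root-$n$ inference only when the number of parameters is $o(n^{1/2})$. This paper shows that the threshold is $n^{3/4}$ when the density is linear in the parameters, as it is for mixture weights, incomplete contingency tables and spline sieves for a distribution function. Let $D$ be the largest squared length of the standardized score; in our examples it has the order of the number of parameters. Suppose that $D=o(n^{3/4})$ and that each true weight exceeds its standard error by a factor of larger order than $\sqrt{\log n}$. Then the uncorrected maximum likelihood estimator of every linear functional is asymptotically normal and efficient, and Wald and likelihood ratio intervals are valid. No further structure is needed, and the exponent $3/4$ is sharp. Under bounded-derivative and nondegeneracy conditions, the result extends to local maximizers of profile likelihoods with linear nuisance parameters and of empirical likelihoods with many bounded moment functions. As an application, tensor spline estimation with suitably many knots is efficient for incomplete $k$-variate data, provided that the chance of a complete observation is bounded below and the density is positive with smoothness above $2k/3$.

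## 1. Introduction

Multivariate event times are often seen only through censoring. The unrestricted maximum likelihood estimator (MLE) of their joint distribution can then be nonunique. For right censored data it can also be inconsistent; see van der Laan (1996) and Ertefaie, Li and van der Laan (2026).

A common remedy is to maximize the likelihood over a sieve. Kooperberg (1998) used tensor splines for the log density. Wu and Zhang (2012) used them for the cumulative distribution function (CDF), which makes the likelihood of each observation linear in the coefficients. They obtained a convergence rate for bivariate current status data and suggested that the method would carry over to other multivariate problems. Tensor sieves are large, however. Their rule of about $n^{1/3}$ knots per axis gives about $n^{2/3}$ coefficients in the plane, and it is not clear that ordinary likelihood inference survives at this size.

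Likelihood theory with $m\to\infty$ parameters has a long history. Portnoy (1988) and He and Shao (2000) obtained normal limits when $m^2/n\to0$, up to logarithms. The familiar $o(n^{-1/4})$ rate requirement of sieve theory [Shen (1997)] is the same restriction. It cannot be dropped in general, because the MLE has a bias of order $m/n$. Larger dimensions have been reached in regression models with special error or design structure [Mammen (1989), El Karoui et al. (2013)], and by correcting the estimator. Lin et al. (2024) reach $m$ of about $n^{2/3}$ with the jackknife. Sartori (2003) reaches $o(n^{3/4})$ with a modified profile likelihood in models made of independent strata.

Models that are linear in their parameters are known to be special. They satisfy an exact unbiasedness identity [van der Laan (1996), van der Vaart (1996)], but this identity leaves an empirical process remainder whose standard bound is again $m/n$. In fixed dimension, the $n^{-1}$ term in the bias of the MLE vanishes in mixture coordinates [Amari (1985)]. Newey and Smith (2004) found a related cancellation for empirical likelihood. These expansions do not control the remainder as $m$ grows. The normal limits of Donald, Imbens and Newey (2003) and Newey and Windmeijer (2009) for empirical likelihood with many moments need $m^3/n\to0$.

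This paper gives the sharp threshold for linear models. The main step is a finite sample expansion with remainder of order
$$\frac{\sqrt D\log n}{n}+\frac{D^2}{n^2},$$
where $D\ge m$ bounds the squared length of the standardized score. Its constants are absolute. Away from the boundary of the parameter space, it gives efficiency of the uncorrected MLE when $D=o(n^{3/4})$, and an example shows that this range cannot be enlarged.

The proof does not expand the likelihood around the truth. It shows, through an exact trace identity, that the MLE is almost a reverse martingale in the sample size. The use of a reverse martingale is in the spirit of Stute and Wang (1993), and the use of deleted samples in high dimension follows El Karoui et al. (2013).

Section 2 defines the estimators and Section 3 states their asymptotic properties. Section 4 establishes sharpness and compares linear with log-linear sieves. Section 5 discusses the scope of the results. The theorems are proved in Section 6, using technical lemmas collected in Section 7.

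## 2. Linear sieve maximum likelihood estimation method

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The model and the true parameter may change with $n$.

### 2.1. Maximum likelihood estimation

Let $Z_0,\dots,Z_m$ be linearly independent probability densities. The observations $X_1,\dots,X_n$ are i.i.d. from a member $p_{\theta_0}$ of the family
$$p_\theta(x)=\sum_{j=0}^m\theta_jZ_j(x),\qquad \theta_j\ge0,\quad\sum_j\theta_j=1, \tag{2.1}$$
with all $\theta_{0j}>0$. The MLE $\hat\theta$ maximizes $l_n(\theta)=\sum_i\log p_\theta(X_i)$. To compute it, one needs $Z(x)=(Z_j(x))_j$ only up to a factor depending on $x$. Such a factor absorbs an unknown censoring distribution.

Choose an $(m+1)\times m$ matrix $V$ whose columns span $\{v:\sum_jv_j=0\}$, normalized so that the score $g=V^TZ/p_{\theta_0}$ satisfies
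$$Eg=0,\qquad Egg^T=I. \tag{2.2}$$
With $\theta=\theta_0+V\lambda$ and $g_i=g(X_i)$,
$$l_n(\theta)-l_n(\theta_0)=L_n(\lambda):=\sum_{i=1}^n\log(1+\lambda^Tg_i). \tag{2.3}$$
The logarithm of a nonpositive number is taken to be $-\infty$.

The information bound for the functional $\kappa^T\theta$ is $\sigma^2(\kappa)=|V^T\kappa|^2$. With $e_j$ the coordinate vectors, define
$$D=\operatorname*{ess\,sup}_x|g(x)|^2,\qquad d=\min_j\frac{\theta_{0j}}{\sigma(e_j)}.$$
Thus $d$ is the distance from $\theta_0$ to the boundary of the simplex in the information metric at $\theta_0$. Neither number depends on the choice of $V$. Since $E|g|^2=m$ and $|g|\le\sum_jZ_j\sigma(e_j)/p_{\theta_0}$,
$$m\le D\le d^{-2}. \tag{2.4}$$

### 2.2. Profile and empirical likelihood

Now let the densities $Z_j(x,\beta)$ depend on a parameter $\beta$ of fixed dimension $q$, with true value $\beta_0$. Put
$$f(x,\beta)=\log p_{\beta,\theta_0}(x),\qquad g(x,\beta)=V^TZ(x,\beta)/p_{\beta,\theta_0}(x),$$
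and define $V$, $D$ and $d$ at $\beta_0$. When the sign constraints are inactive, the profile log likelihood $pl_n(\beta)=\max_\theta l_n(\beta,\theta)$ equals $\sum_if(X_i,\beta)+R_n(\beta)$, where
$$R_n(\beta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^Tg(X_i,\beta)\}.$$

The same function arises in a model defined only by $m$ moment restrictions $Eg(X,\beta_0)=0$. There $-R_n$ is the log empirical likelihood ratio [Qin and Lawless (1994)]. It is unchanged by nonsingular linear transformations of $g$, so we again assume (2.2) at $\beta_0$ and define $D$ as before.

### 2.3. B-spline-based estimation

Let $T\in[0,1]^k$ have density $p_0$. The observation $X$ is generated from $T$ by a fixed mechanism that does not involve $p_0$.

Take the tensor $B$-splines of order $l$ with the same equally spaced knots on each axis. Normalize them to be densities $M_0,\dots,M_m$. The sieve consists of the mixtures $\sum_j\theta_jM_j$. Their CDFs are nonnegative combinations of tensor $I$-splines, as in Wu and Zhang (2012).

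The resulting model for $X$ has the form (2.1). For example, under independent right censoring, $Z_j(X)$ is proportional to a product over the $k$ coordinates. An uncensored coordinate contributes a univariate spline density, and a censored coordinate contributes the corresponding survival function.

We also consider regression with incomplete covariates. The full data $(Y,T)$ then have density $h_\beta(y\mid t)p_0(t)$, the mechanism acts on $(Y,T)$ and involves neither $\beta$ nor $p_0$, and the same sieve is used for $p_0$.

## 3. Asymptotic properties

The following conditions are used, with $B$ a constant independent of $n$. Dots and $\partial^\alpha$ denote derivatives in $\beta$, evaluated at $\beta_0$ unless stated otherwise.

*Regularity conditions:*

- **(C1)** $D=o(n^{3/4})$.
- **(C2)** $nd^2/\log n\to\infty$.
- **(C3)** On a fixed ball about $\beta_0$, $g(x,\cdot)$ is three times continuously differentiable and $|\partial^\alpha g(x,\beta)|^2\le BD$ for $1\le|\alpha|\le3$. At $\beta_0$, $E\{\partial^\alpha g\,\partial^\alpha g^T\}\preceq BI$ for $|\alpha|=1,2$.
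- **(C4)** On the same ball, $|\partial^\alpha f(x,\beta)|\le B$ for $1\le|\alpha|\le3$.

**Remark 3.1.** By (2.4), both (C1) and (C2) hold if every weight has relative standard error $\sigma(e_j)/(\sqrt n\,\theta_{0j})=o(n^{-1/8})$, uniformly in $j$. Consider an incomplete contingency table in which a unit from any cell is fully classified with probability at least a fixed $\gamma>0$. Then $\sigma^2(e_j)\le\theta_{0j}/\gamma$, so it is enough that $n^{3/4}\min_j\theta_{0j}\to\infty$.

The first theorem is a finite sample result. Write $\bar g=n^{-1}\sum_ig_i$ and
$$\xi_n=\sqrt{\frac{\log n}{n}}+\frac{D^2}{n^2}.$$

**Theorem 3.1.** *There are absolute constants $K_0$ and $K$ with the following property. Let $(g_i,b_i)$ be i.i.d. pairs of vectors in $\mathbb R^m$ satisfying (2.2), $Ebb^T\preceq I$, $|g|^2\le D$ and $|b|^2\le D$. Let $\mathcal V$ be a fixed set of at most $2n$ unit vectors, and suppose $n\ge K_0D^{5/4}$. With probability at least $1-Kn^{-2}$, the function $L_n$ has a unique maximizer $\hat\lambda$ on $\mathbb R^m$, and*
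$$\max_{i\le n}|\hat\lambda^Tg_i|\le K\sqrt D\,\xi_n,\qquad \max_{v\in\mathcal V}|v^T\hat\lambda|\le K\xi_n, \tag{3.1}$$
$$\left|\frac1n\sum_{i=1}^n\frac{\hat\lambda^Tb_i}{1+\hat\lambda^Tg_i}-(Eb)^T\bar g\right|\le K\left(\frac{\sqrt D\log n}{n}+\frac{D^2}{n^2}\right). \tag{3.2}$$

**Remark 3.2.** The score equation gives $\sum_i(1+\hat\lambda^Tg_i)^{-1}=n$. So for a constant unit vector $b_i=v$, the left side of (3.2) is $|v^T(\hat\lambda-\bar g)|$. For $b_i=\dot g(X_i)$, the sum in (3.2) is $\dot R_n(\beta_0)$. The usual bound $|\hat\lambda|\,|g_i|=O_p(D/\sqrt n)$ is of no use once $D\ge\sqrt n$, so (3.1) is an essential part of the result.

**Theorem 3.2.** *Suppose (C1) and (C2) hold in model (2.1). For every sequence $\kappa=\kappa_n$ with $\sigma(\kappa)>0$,*
$$\frac{\sqrt n\,\kappa^T(\hat\theta-\theta_0)}{\sigma(\kappa)}=\frac{\sqrt n\,\kappa^TV\bar g}{\sigma(\kappa)}+o_p(1)\to_dN(0,1).$$
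*The same holds with $\sigma(\kappa)$ estimated from the inverse observed information. Moreover,*
$$2\bigl[l_n(\hat\theta)-\max\{l_n(\theta):\kappa^T\theta=\kappa^T\theta_0\}\bigr]\to_d\chi^2_1 .$$

For the next theorem, let $\mu=E\dot g$, an $m\times q$ matrix.

**Theorem 3.3.** *Let $\sqrt n\,t_n\to\infty$, and consider either of the following cases.*

*(a) Profile likelihood: (C1)–(C4) hold, $t_n=o(d)$, and $\tilde l=\dot f-E(\dot fg^T)g$ is the efficient score.*

*(b) Empirical likelihood: (C1) and (C3) hold, $t_n=o(D^{-1/2})$, $pl_n=-R_n$ and $\tilde l=-\mu^Tg$.*

*Suppose that $\mathcal I=E\tilde l\tilde l^T\succeq B^{-1}I$. With probability tending to one, $pl_n$ is strictly concave on $\{|\beta-\beta_0|\le t_n\}$. Its maximizer $\hat\beta$ on this ball satisfies*
$$\sqrt n\,\mathcal I^{1/2}(\hat\beta-\beta_0)=\frac{\mathcal I^{-1/2}}{\sqrt n}\sum_i\tilde l(X_i)+o_p(1)\to_dN(0,I_q),$$
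*and $2\{pl_n(\hat\beta)-pl_n(\beta_0)\}\to_d\chi^2_q$.*

**Remark 3.3.** By concavity, the ball may instead be centered at any root-$n$ consistent preliminary estimate. In case (b), $\mathcal I^{-1}$ is the optimal variance for the given moment restrictions.

The spline application needs two more conditions.

- **(C5)** There is an event determined by $X$ on which the full data are a function of $X$. Its conditional probability given the full data is at least $\gamma>0$.
- **(C6)** The density $p_0$ is bounded away from zero and has Hölder smoothness $s$, with $2k/3<s<l$. The sieve size satisfies $m/n^{k/(2s)}\to\infty$ and $m=o(n^{3/4})$.

**Theorem 3.4.** *Suppose (C5) and (C6) hold.*

*(a) For every $\kappa\in L_2[0,1]^k$, the sieve MLE of $E\kappa(T)$ is asymptotically linear with the nonparametric efficient influence function. This includes the joint CDF at each point.*

*(b) In the regression model, suppose that the derivatives of $\log h_\beta$ of orders one to three are uniformly bounded near $\beta_0$, and that the full-data information for $\beta$ is nonsingular. Let $\sqrt n\,t_n\to\infty$ and $t_n=o(m^{-1/2})$. Then the maximizer of the profile likelihood on $\{|\beta-\beta_0|\le t_n\}$ is asymptotically linear with the semiparametric efficient influence function.*

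**Remark 3.4.** No smoothness is required of the censoring mechanism or of $\kappa$. The range in (C6) would be empty for $s\le k$ under the restriction $m=o(n^{1/2})$. For $k=2$ and $s>3/2$, it contains the choice of $n^{1/3}$ knots per axis.

## 4. Sharpness and comparison with log-linear sieves

Let $X=(S,W)$ with independent components. The label $S$ is uniform on $\{1,\dots,J\}$, and $W$ takes the values $-1,\frac12,2$ with probabilities $\frac49,\frac49,\frac19$. The first five moments of $W$ are
$$0,\quad 1,\quad \tfrac12,\quad \tfrac94,\quad \tfrac{25}8 .$$
The target is $\psi=E(W^2+W/2-1)$, whose true value is zero.

We compare two models for the density at $(j,w)$, relative to counting measure times the true law of $W$:
$$\pi_j(1+\lambda_jw),\quad|\lambda_j|\le\tfrac12,\qquad\text{and}\qquad \pi_j\,\frac{e^{\lambda_jw}}{Ee^{\lambda_jW}} .$$
Both contain the truth, have $2J-1$ parameters and have the same scores at the truth. In both, the information bound for $\psi$ is 1.

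The first model is (2.1) with components $1\{S=j\}(1\pm W/2)$. Its true weights are $1/(2J)$, and their information bounds are at most $5/(4J)$. Hence $D\le d^{-2}\le5J$.

**Theorem 4.1.** *Let $0<c<\infty$.*

*(a) If $J/n^{3/4}\to c$, the MLE in the linear model satisfies $\sqrt n\,\hat\psi\to_dN(-c^2,1)$. The likelihood ratio statistic for $\psi=0$ converges to the square of this law. The local empirical likelihood estimator based on the restrictions $E\,1\{S=j\}(W-\beta)=0$, $j\le J$, also satisfies $\sqrt n\,\hat\beta\to_dN(-c^2,1)$.*

*(b) If $J/n^{1/2}\to c$, the MLE in the log-linear model satisfies $\sqrt n\,\hat\psi\to_dN(c/2,1)$.*

Thus (C1) cannot be weakened to $D=O(n^{3/4})$. The gain over $n^{1/2}$ comes from linearity, since it is lost in another model with the same score space.

## 5. Final remarks

The choice between a linear and a log-linear sieve is often made for computational reasons. The results above show that it can also decide how many parameters may be fitted before standard intervals lose their coverage. In a linear model the observed information equals the sum of the outer products of the scores, at every parameter value and for every sample. This is what makes the leading term of the jackknife bias a matrix of trace zero.

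The results have three restrictions.

- Condition (C2) is demanding in ill-posed problems such as current status data, where single weights are poorly determined. Without it, Theorem 3.1 still describes the maximizer with the sign constraints removed. We make no claim about estimators with many active constraints, and hence do not settle the pointwise limit problem posed by Wu and Zhang (2012).
- The scores are assumed bounded. The cited results on empirical likelihood allow unbounded moment functions, in their smaller range of dimensions.
- Theorem 3.2 concerns the global MLE, but Theorem 3.3 concerns a local maximizer in $\beta$.

Finally, Theorem 4.1 limits the likelihood estimators and is not a minimax bound. In that example the sample mean of $W$ is efficient in the linear model for every $J$.

## 6. Proofs of the theorems

Below, $K$ denotes a constant whose value may change. It is absolute in the proof of Theorem 3.1 and in Lemma 7.2. We use two standard inequalities.

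**(F)** [Freedman (1975).] Suppose martingale differences are bounded by $a$ and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vx}+2ax/3$ in absolute value with probability at most $2e^{-x}$.

**(T)** [Tropp (2012).] Suppose $x_i\in\mathbb R^m$ are i.i.d., $|x_i|^2\le D$ and $Ex_ix_i^T\preceq I$. Then, for $0<t\le1$,
$$P\Bigl(\Bigl\|\frac1N\sum_{i\le N}x_ix_i^T-Ex_1x_1^T\Bigr\|>t\Bigr)\le2m\,e^{-Nt^2/(3D)}.$$

Let $\lambda_N$ denote the maximizer of $L_N$, and put $u_j=\lambda_N^Tg_j$. Call $N$ pairs $(g_j,b_j)$ with $|g_j|^2,|b_j|^2\le D$ *regular* if $\lambda_N$ exists and
$$\tfrac12I\preceq\frac1N\sum_jg_jg_j^T\preceq2I,\qquad\frac1N\sum_jb_jb_j^T\preceq2I,\qquad\max_j|u_j|\le\tfrac12 .$$
For such a sample define
$$a_j=\frac{g_j}{1+u_j},\qquad c_j=\frac{b_j}{1+u_j},\qquad y_j=\lambda_N^Tc_j,\qquad A=\sum_ja_ja_j^T,$$
$$w=\sum_j(c_j-y_ja_j),\qquad\varphi_j=y_j+a_j^TA^{-1}w,\qquad\Psi_N=\sum_jy_j. \tag{6.1}$$
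The score equation is $\sum_ja_j=0$, so $\sum_j\varphi_j=\Psi_N$. Lemma 7.2 describes the effect on $\lambda_N$ and $\Psi_N$ of deleting one pair.

### Proof of Theorem 3.1

Extend the sample to an infinite i.i.d. sequence with the same law. Put $\eta_N=\sqrt D\,\xi_N$. For $N\ge n$, both $\eta_N$ and $D/N$ are decreasing, and they are as small as we wish if $K_0$ is large.

Apply (T) to $g_j$ and $b_j$, and the bounded differences inequality to $|N^{-1}\sum_jb_j-Eb|$. Outside an event of probability $Kn^{-2}$, for all $N\ge n$,
$$\Bigl\|\frac1N\sum_jg_jg_j^T-I\Bigr\|+\Bigl\|\frac1N\sum_jb_jb_j^T-Ebb^T\Bigr\|+\Bigl|\frac1N\sum_jb_j-Eb\Bigr|\le K\eta_N. \tag{6.2}$$
Let $G_N$ be the event that the first $N$ pairs are regular. By the strong law and Lemma 7.1, almost surely $G_N$ holds for all large $N$ and $\lambda_N\to0$.

*Step 1: a reverse martingale bound.* Fix $N_0\ge n$ and $j\le N_0$. Let $v$ be a function of the $j$th pair with $|v|\le1$; a constant vector is allowed. Consider
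$$\Sigma(N_0,v)=\sum_{N>N_0}1_{G_N}\,v^T(\lambda_{N-1}-\lambda_N).$$
The terms are defined, because $\lambda_{N-1}$ exists on $G_N$ by Lemma 7.2. The series converges, because it eventually telescopes.

For $N\ge N_0$, let $\mathcal F_N$ be generated by the $j$th pair, the unordered collection of the other pairs up to $N$, and all pairs after $N$. These $\sigma$-fields decrease in $N$. The event $G_N$ is in $\mathcal F_N$, and the $N$th term of the series is $\mathcal F_{N-1}$-measurable. Given $\mathcal F_N$, the deleted pair is uniform among the $N-1$ unordered ones.

By Lemma 7.2(b), the $N$th term is bounded by $K\sqrt D/N$ and has conditional second moment at most $K/N^2$. In the notation of that lemma, the absolute value of its conditional mean is at most
$$\frac{|\sum_i\delta_i|+|\delta_j|}{N-1}\le K\Bigl(\frac{D^2}{N^3}+\frac{\sqrt D}{N^2}\Bigr).$$
Apply (F) to the centered terms, summed from a finite upper index downward, and let that index tend to infinity. With probability at least $1-N_0^{-4}$,
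$$|\Sigma(N_0,v)|\le K\Bigl(\sqrt{\frac{\log N_0}{N_0}}+\frac{\sqrt D\log N_0}{N_0}+\frac{D^2}{N_0^2}\Bigr)\le K\xi_{N_0}. \tag{6.3}$$

*Step 2: all the samples are regular.* Use (6.3) with $v=g_j/\sqrt D$ for all $N_0\ge n$ and $j\le N_0$. Use it also with $N_0=n$ and each $v\in\mathcal V$. These bounds and (6.2) hold together with probability at least $1-Kn^{-2}$.

On this event, suppose some $G_N$ with $N\ge n$ fails, and let $N_0$ be the largest such index. Then $\lambda_{N_0}$ exists, and $\Sigma(N_0,v)=v^T\lambda_{N_0}$ by telescoping. Therefore
$$\max_{j\le N_0}|\lambda_{N_0}^Tg_j|\le K\eta_{N_0}\le\tfrac12 .$$
With (6.2), this shows that $G_{N_0}$ holds, a contradiction.

So $G_N$ holds for every $N\ge n$. Telescoping now gives $\max_{j\le N}|u_j|\le K\eta_N$ for every $N\ge n$, together with (3.1).

*Step 3: the expansion.* Let $H_N\subset G_N$ be the event that (6.2) and $\max_j|u_j|\le K\eta_N$ hold at index $N$. It is symmetric in the first $N$ pairs.

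On $H_N$ we have $|\lambda_N|^2\le2N^{-1}\sum_ju_j^2\le K\eta_N^2$. Hence $N^{-1}\sum_jy_j^2\le K\eta_N^2$, and also $\|A/N-I\|\le K\eta_N$. The Cauchy–Schwarz inequality and the bounds on the second moment matrices give
$$\Bigl|\frac1N\sum_j(c_j-b_j)\Bigr|+\Bigl|\frac1N\sum_jy_ja_j\Bigr|\le K\eta_N .$$
Since $|Eb|\le1$, it follows that $|A^{-1}w-Eb|\le K\eta_N$. Consequently the variables $\chi_j=\varphi_j-(Eb)^Tg_j$ satisfy
$$\frac1N\sum_j\chi_j^2\le K\eta_N^2,\qquad|\chi_j|\le K\sqrt D .$$

Let
$$U_N=\frac1N\Bigl\{\Psi_N-(Eb)^T\sum_{j\le N}g_j\Bigr\},$$
which is the average of the $\chi_j$. Then $|U_n|$ is the left side of (3.2), and $U_N\to0$ almost surely. By Lemma 7.2,
$$U_{N-1}-U_N=\frac{U_N-\chi_N+\rho_N}{N-1}.$$

Multiply this difference by $1_{H_N}$, and condition on the unordered first $N$ pairs and all later pairs. The term $U_N-\chi_N$ has conditional mean zero. By Lemma 7.2(a), the product has conditional mean at most $KD^2/N^3$ in absolute value. Its conditional second moment is at most $K\eta_N^2/N^2$, and it is bounded by $K\sqrt D/N$.

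Sum over $N>n$ and apply (F). On the event of Step 2 every $H_N$ holds, so the sum equals $U_n$. With probability at least $1-Kn^{-2}$,
$$|U_n|\le K\Bigl(\eta_n\sqrt{\frac{\log n}n}+\frac{\sqrt D\log n}{n}+\frac{D^2}{n^2}\Bigr).$$
Since $D\log n\le n$, this is (3.2). ∎

### Proof of Theorem 3.2

We first assume only $D=O(n^{3/4})$ and (C2). Then $\sqrt D\,\xi_n\to0$ and $\xi_n=o(d)$.

Apply (3.1) with $\mathcal V=\{V^Te_j/\sigma(e_j):0\le j\le m\}$. This gives
$$\max_j|e_j^TV\hat\lambda|/\theta_{0j}=o_p(1).$$
So, with probability tending to one, $\theta_0+V\hat\lambda$ is interior to the simplex and equals $\hat\theta$.

Choose $t_n$ with $\sqrt n\,t_n\to\infty$ and $t_n=o(d)$. With probability tending to one, the ball $|\lambda-\hat\lambda|\le t_n$ corresponds to points of the simplex. By (2.4) and (3.1), $\max_i|\lambda^Tg_i|=o_p(1)$ uniformly on this ball. With (T), the Hessian of $L_n$ there is $-n\{I+o_p(1)\}$ in operator norm.

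This proves that the variance estimate from the observed information is ratio consistent. It also gives, uniformly on the ball,
$$2\{L_n(\hat\lambda)-L_n(\lambda)\}=n|\lambda-\hat\lambda|^2\{1+o_p(1)\}.$$
Outside the ball, concavity makes the left side at least $nt_n^2\{1+o_p(1)\}$.

Put $v=V^T\kappa/\sigma(\kappa)$. By (3.2), $v^T\hat\lambda=O_p(n^{-1/2})$. Minimizing over the hyperplane $v^T\lambda=0$ shows that the likelihood ratio statistic equals
$$n(v^T\hat\lambda)^2\{1+o_p(1)\}. \tag{6.4}$$

Under (C1), (3.2) gives $v^T\hat\lambda=v^T\bar g+o_p(n^{-1/2})$. The variables $v^Tg_i$ have unit variance and are bounded by $\sqrt D=o(\sqrt n)$. Lindeberg's theorem completes the proof. ∎

### Proof of Theorem 3.3

Apply (3.2) with $b$ equal to each column of $\dot g/\sqrt B$. By (C1),
$$\dot R_n(\beta_0)=\sum_i\mu^Tg_i+o_p(\sqrt n).$$
By Lemma 7.3, $\ddot R_n(\beta)/n=\mu^T\mu+o_p(1)$ uniformly on the ball. In case (a), that lemma applies because $d\le D^{-1/2}$.

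In case (a), the lemma also gives $|\hat\lambda(\beta)-\hat\lambda|=o_p(d)$. As in the preceding proof, the sign constraints are therefore inactive throughout the ball, with probability tending to one.

Still in case (a), differentiate the identities $\int p_{\beta,\theta_0}=1$ and $\int g(\cdot,\beta)p_{\beta,\theta_0}=0$, as (C3) and (C4) permit. This yields
$$E\dot f=0,\qquad E\ddot f=-E\dot f\dot f^T,\qquad\mu=-Eg\dot f^T .$$
Hence $\tilde l=\dot f+\mu^Tg$ and $\mathcal I=E\dot f\dot f^T-\mu^T\mu$. By (C4) and $t_n\to0$, the average of $\ddot f(X_i,\beta)$ is $E\ddot f+o_p(1)$ uniformly on the ball.

In both cases we have shown that
$$\dot{pl}_n(\beta_0)=\sum_i\tilde l(X_i)+o_p(\sqrt n),\qquad\sup_{|\beta-\beta_0|\le t_n}\|n^{-1}\ddot{pl}_n(\beta)+\mathcal I\|=o_p(1).$$
The eigenvalues of $\mathcal I$ are bounded above and below, and $|\tilde l|\le K\sqrt D$. Since $\sqrt n\,t_n\to\infty$, the maximizer is interior with probability tending to one. Taylor's formula and Lindeberg's theorem give the assertions. ∎

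### Proof of Theorem 3.4

We use two standard properties of tensor $B$-splines [Schumaker (1981), de Boor (2001)].

First, $\|\sum_jv_jM_j\|_2^2\asymp m|v|^2$ and $\|\sum_jv_jM_j\|_\infty\le Km|v|$.

Second, a local quasi-interpolant of $p_0$ has uniform error $O(m^{-s/k})$, and each of its $B$-spline coefficients is uniformly within $o(1)$ of a value of $p_0$. After normalization it is a sieve density $p_n=\sum_j\theta_{0j}M_j$ with
$$\theta_{0j}\asymp1/m,\qquad\|p_n/p_0-1\|_\infty=o(n^{-1/2}).$$

The laws of the whole sample under $p_n$ and $p_0$ therefore have Hellinger distance tending to zero. So an expansion in probability may be proved under $p_n$. Write $E_n$ and $E_0$ for the two expectations.

*Verification of the conditions.* For $v=V\lambda$, put $\zeta_v=\sum_jv_jM_j/p_n$. The corresponding score is $\lambda^Tg=E_n\{\zeta_v(T)\mid X\}$. By (C5),
$$\gamma E_n\zeta_v^2\le|\lambda|^2\le E_n\zeta_v^2\asymp m|v|^2 .$$
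The same lower bound on the variance of a score shows that the $Z_j$ are linearly independent. It also gives $\sigma(e_j)\le Km^{-1/2}$, so that $D\le d^{-2}\le Km$. Thus (C1) and (C2) hold.

In the regression model, $\Lambda_\beta=h_\beta/h_{\beta_0}$ is bounded above and below and has bounded derivatives. We have
$$\lambda^Tg(X,\beta)=\frac{E_n(\zeta_v\Lambda_\beta\mid X)}{E_n(\Lambda_\beta\mid X)},\qquad f(X,\beta)-f(X,\beta_0)=\log E_n(\Lambda_\beta\mid X).$$
This gives (C4), and $|\partial^\alpha\lambda^Tg|\le KE_n(|\zeta_v|\mid X)$. The last bound has second moment at most $K|\lambda|^2$ and supremum at most $K\sqrt m\,|\lambda|$, which proves (C3).

The full-data score for $\beta$ is orthogonal to functions of $T$. By (C5), $\mathcal I$ is therefore at least $\gamma$ times the full-data information. Theorems 3.2 and 3.3 now apply under $p_n$.

*Identification of the limit.* Let $\mathcal H$ be the space of mean zero functions in $L_2(p_0)$, and put $\mathsf S\zeta=E_0\{\zeta(T)\mid X\}$. By (C5), $E_0(\mathsf S\zeta\,\mathsf S\zeta')$ is an equivalent inner product on $\mathcal H$. The subspaces
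$$\mathcal H_n=\Bigl\{\sum_jv_jM_j/p_0:\sum_jv_j=0\Bigr\}$$
approximate every element of $\mathcal H$.

Under $p_n$, the score in the direction $\zeta\in\mathcal H_n$ is $\mathsf S\zeta/r_n$, where $r_n=\mathsf S(p_n/p_0)=1+o(n^{-1/2})$ uniformly. The influence function in Theorem 3.2 is thus $\phi_n=\mathsf S\zeta_n/r_n$. Here $\zeta_n$ represents the functional $\zeta\mapsto E_0\kappa\zeta$ on $\mathcal H_n$ for the inner product $E_0(\mathsf S\zeta\,\mathsf S\zeta'/r_n)$.

Let $\zeta^*$ represent the same functional on $\mathcal H$ for the limiting inner product. Then $\mathsf S\zeta^*$ is the efficient influence function. Since $r_n\to1$ uniformly, $\zeta_n$ differs by $o(1)$ from the projection of $\zeta^*$ on $\mathcal H_n$. Hence $\phi_n\to\mathsf S\zeta^*$ in $L_2$.

Finally, $E_0\phi_n=E_0\phi_n(1-r_n)$ and $\int\kappa(p_n-p_0)$ are both $o(n^{-1/2})$. This proves (a).

For (b), the score $\dot f$ under $p_n$ converges uniformly to the score under $p_0$. Apply the same argument to the functionals $\zeta\mapsto E_0(\dot f\,\mathsf S\zeta)$, whose representers give the projection of $\dot f$ on the nuisance scores. It follows that $\tilde l$ converges in $L_2$ to the semiparametric efficient score, and that $E_0\tilde l=o(n^{-1/2})$. ∎

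### Proof of Theorem 4.1

(a) In the linear model $\psi=\sum_j\pi_j\lambda_j$. Its MLE is $\hat\psi=\sum_j(N_j/n)\hat\lambda_j$, where $N_j$ is the size of stratum $j$ and $\hat\lambda_j$ is computed within that stratum.

Let $\tilde\lambda_N$ be this scalar estimator for a stratum of size $N$, with sample mean $\bar W_N$. Except on an event of exponentially small probability, it and its deleted versions solve their score equations, and $|\tilde\lambda_N|\le K|\bar W_N|$. Expanding the score equation gives
$$E(\tilde\lambda_N-\bar W_N)^2=O(N^{-2}). \tag{6.5}$$

Put $a_i=W_i/(1+\tilde\lambda_NW_i)$ and $\mu_r=N^{-1}\sum_ia_i^r$, so that $\mu_1=0$. Deleting observation $i$ changes the estimator by an amount $\delta_i=O(1/N)$ that satisfies
$$-\mu_2\delta_i+\mu_3\delta_i^2-\mu_4\delta_i^3=\frac{a_i-a_i^2\delta_i+a_i^3\delta_i^2}{N}+O(N^{-4}).$$
Rescale $a_i$ and $\delta_i$ reciprocally so that $\mu_2=1$. The scaling factor is bounded above and below and tends to one. Matching powers of $1/N$ gives
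$$\delta_i=-\frac{a_i}N+\frac{\mu_3a_i^2-a_i^3}{N^2}+\frac{(\mu_4-2\mu_3^2)a_i^3+3\mu_3a_i^4-2a_i^5}{N^3}+O(N^{-4}).$$

The first two terms average to zero over $i$. The third averages to $-2(\mu_5-2\mu_3\mu_4+\mu_3^3)/N^3$, and the expression in parentheses tends to
$$\tfrac{25}8-\tfrac94+\tfrac18=1 .$$
By exchangeability and bounded convergence, $E\tilde\lambda_{N-1}-E\tilde\lambda_N=-\{2+o(1)\}N^{-3}$. Since $E\tilde\lambda_N\to0$, summation gives
$$E\tilde\lambda_N=-\{1+o(1)\}N^{-2}. \tag{6.6}$$

With probability tending to one, $N_j=\{1+o(1)\}n/J$ uniformly in $j$. Given the counts, the strata are independent. Let $\bar W$ be the overall mean. By (6.5) and (6.6), $\hat\psi-\bar W$ has conditional mean $-\{1+o(1)\}J^2/n^2$ and conditional variance $O(J/n^2)$. This proves the limit of $\hat\psi$, and (6.4) gives that of the likelihood ratio statistic.

For empirical likelihood, take $g(X,\beta)=\sqrt J(W-\beta)e_S$. Then (C3) holds and $\mu^T\mu=1$. With probability tending to one,
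$$\dot R_n(0)=-\sum_jN_j\hat\lambda_j=-n\hat\psi .$$
Lemma 7.3 gives $\hat\beta=\hat\psi\{1+o_p(1)\}$.

(b) The log-linear MLE matches the mean of $W$ in each stratum. Let $H(t)$ be the expectation of $W^2+W/2-1$ under the tilted law with mean $t$. It is a bounded function, extended continuously to the endpoints.

The polynomial $W^2-W/2-1$ is orthogonal to $1$ and $W$, and its inner product with $W^2$ is 1. Hence $H(t)=t+t^2/2+O(|t|^3)$. Therefore $H(\bar W_N)-\bar W_N$ has mean $\{1+o(1)\}/(2N)$ and second moment $O(N^{-2})$. Conditioning on the counts as before gives
$$\hat\psi=\bar W+\{1+o_p(1)\}\frac J{2n}+O_p\Bigl(\frac{\sqrt J}n\Bigr).\qquad∎$$

## 7. Technical lemmas

**Lemma 7.1.** *Let $a_j$ be finitely many vectors with sum $s$. Let $H$ be positive definite with $H\preceq\sum_ja_ja_j^T$, and suppose*
$$|H^{-1/2}s|\,\max_j|H^{-1/2}a_j|\le\tfrac18 .$$
*Then $\sum_j\log(1+\delta^Ta_j)$ has a unique maximizer $\delta$, and $|H^{1/2}\delta|\le4|H^{-1/2}s|$.*

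*Proof.* The function is strictly concave and vanishes at zero. Put $\tau=|H^{-1/2}s|$; the case $\tau=0$ is immediate. On the surface $|H^{1/2}\delta|=4\tau$ we have $|\delta^Ta_j|\le1/2$ for all $j$. Since $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$, the function is at most $4\tau^2-16\tau^2/3<0$ there. By concavity its maximum is attained inside the surface. ∎

The next lemma is deterministic and contains the cancellation on which the paper rests.

**Lemma 7.2.** *Consider a regular sample of size $N$, with the notation (6.1), and suppose $D/N$ is below a small absolute constant. The sample without pair $i$ has a unique maximizer $\lambda_N+\delta_i$. Write its value of $\Psi$ as $\Psi_N-\varphi_i+\rho_i$. Then*

*(a)* $\displaystyle|\varphi_i|\le K\sqrt D,\qquad\sum_i\rho_i^2\le KD,\qquad\Bigl|\sum_i\rho_i\Bigr|\le\frac{KD^2}N;$

*(b)* $\displaystyle|\delta_i|\le\frac{K\sqrt D}N,\qquad\sum_i\delta_i\delta_i^T\preceq\frac KNI,\qquad\Bigl|\sum_i\delta_i\Bigr|\le\frac{KD^2}{N^2}.$

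*Proof.* Regularity gives $m\le2D$, $|\lambda_N|\le1$, $|a_j|^2\le4D$, $|c_j|^2\le4D$ and
$$\tfrac29NI\preceq A\preceq8NI,\qquad\sum_jc_jc_j^T\preceq8NI .$$
Hence $\sum_jy_j^2\le KN$ and $|w|\le KN$. It follows that
$$|\varphi_j|\le K\sqrt D,\qquad\sum_j\varphi_j^2\le KN. \tag{7.1}$$
Let $\mathbf a$ be the $N\times m$ matrix with rows $a_j^T$. The matrix $\Pi=\mathbf aA^{-1}\mathbf a^T$ is an orthogonal projection, and $\Pi_{jj}\le\varepsilon:=18D/N$.

*Step 1: existence.* We have $1+(\lambda_N+\delta)^Tg_j=(1+u_j)(1+\delta^Ta_j)$. So $\delta_i$ maximizes $\sum_{j\ne i}\log(1+\delta^Ta_j)$.

Apply Lemma 7.1 with $s=-a_i$ and $H=A/2$, which is allowed because $A-a_ia_i^T\succeq(1-\varepsilon)A$. This gives $|A^{1/2}\delta_i|\le8\sqrt\varepsilon$, and hence the first bound in (b). With $r_{ij}=\delta_i^Ta_j$, it also gives
$$|r_{ij}|\le8\varepsilon,\qquad\sum_jr_{ij}^2\le64\varepsilon. \tag{7.2}$$

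*Step 2: all deletions at once.* Define $N\times N$ matrices $Q$ and $M$ by
$$Q_{ij}=\frac1{1+r_{ij}},\quad M_{ij}=\frac{r_{ij}^2}{1+r_{ij}}\quad(j\ne i),\qquad Q_{ii}=0,\quad M_{ii}=r_{ii}.$$
Let $\Delta$ have rows $\delta_i^T$, and let $\mathbf 1$ be the vector of ones. Entry by entry,
$$Q=\mathbf 1\mathbf 1^T-\Delta\mathbf a^T-(I-M).$$
The score equations of the full and the deleted samples are $\mathbf 1^T\mathbf a=0$ and $Q\mathbf a=0$. Multiplying the last display by $\mathbf a$ and substituting back, we obtain
$$\Delta=-(I-M)\mathbf aA^{-1},\qquad Q=\mathbf 1\mathbf 1^T-(I-M)(I-\Pi). \tag{7.3}$$

We next bound $\|M\|$. By (7.2), its absolute row sums are at most $K\varepsilon$. By (7.3), the matrix $(r_{ij})$ equals $-(I-M)\Pi$, so
$$\sum_ir_{ij}^2\le(1+\|M\|)^2\,\Pi_{jj}.$$
The absolute column sums of $M$ are therefore at most $K\varepsilon(1+\|M\|^2)$. The squared operator norm is at most the product of the largest absolute row and column sums. Thus $\|M\|^2\le K\varepsilon^2(1+\|M\|^2)$, and for small $\varepsilon$,
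$$\|M\|\le K\varepsilon. \tag{7.4}$$
With (7.3), this gives $\|\Delta\|^2\le K/N$, the second bound in (b).

*Step 3: the trace identity.* Put $z_j=c_j-\varphi_ja_j$, and let $\mathbf z$ have rows $z_j^T$. The definition of $\varphi_j$ gives $\mathbf 1^T\mathbf z=0$.

The value of $\Psi$ without pair $i$ is $\sum_jQ_{ij}(y_j+\delta_i^Tc_j)$. Since $Q\mathbf a=0$, we may replace $y_j$ by $\varphi_j$. The value then becomes
$$\sum_jQ_{ij}\{(1+r_{ij})\varphi_j+\delta_i^Tz_j\}=\Psi_N-\varphi_i+(Q\mathbf z\Delta^T)_{ii}.$$
By (7.3), therefore,
$$\rho_i=\bigl[(I-M)\,\Gamma\,(I-M)^T\bigr]_{ii},\qquad\Gamma=(I-\Pi)\,\mathbf zA^{-1}\mathbf a^T .$$

Since $\mathbf a^T(I-\Pi)=0$, we have $\operatorname{tr}\Gamma=0$. The rank of $\Gamma$ is at most $m$. By (7.1), its Frobenius norm satisfies
$$\|\Gamma\|_F^2\le\|A^{-1}\|\sum_j|z_j|^2\le\frac{KD}N\sum_j(1+\varphi_j^2)\le KD .$$
This gives $\sum_i\rho_i^2\le KD$. The nuclear norm of $\Gamma$ is at most $\sqrt m\,\|\Gamma\|_F$. So, by (7.4),
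$$\Bigl|\sum_i\rho_i\Bigr|=\bigl|\operatorname{tr}\bigl[\Gamma\{(I-M)^T(I-M)-I\}\bigr]\bigr|\le K\varepsilon\sqrt m\,\|\Gamma\|_F\le\frac{KD^2}N .$$
This proves (a).

Finally, apply (a) with every $b_j$ equal to a unit vector $v$. As in Remark 3.2, the full and deleted values of $\Psi$ are $Nv^T\lambda_N$ and $(N-1)v^T(\lambda_N+\delta_i)$. Summing over $i$ and using $\sum_i\varphi_i=\Psi_N$ gives
$$(N-1)\,v^T\sum_i\delta_i=\sum_i\rho_i .$$
Since $v$ is arbitrary, the last bound in (b) follows. ∎

**Lemma 7.3.** *Suppose $D=O(n^{3/4})$, (C3) holds and $t_n=o(D^{-1/2})$. With probability tending to one, the maximizer $\hat\lambda(\beta)$ in $R_n(\beta)$ exists for all $|\beta-\beta_0|\le t_n$. Uniformly on this ball,*
$$|\hat\lambda(\beta)-\hat\lambda|=O_p(t_n),\qquad n^{-1}\ddot R_n(\beta)=\mu^T\mu+o_p(1).$$

*Proof.* By polarization, it is enough to take derivatives along a fixed unit direction, and we interpret $\mu$ accordingly.

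Consider the $n\times m$ matrices whose rows are $g^T$, $\dot g^T$ and $\ddot g^T$ at the observations. By (T), their operator norms at $\beta_0$ are $O_p(\sqrt n)$. By (C3), they change by at most $K\sqrt{nD}\,t_n=o(\sqrt n)$ over the ball. So the same norm bounds hold uniformly, and the empirical second moment matrix of $g(\cdot,\beta)$ is $I+o_p(1)$.

By (3.1), $\max_i|\hat\lambda^Tg_i|$ and $|\hat\lambda|$ are $o_p(1)$. Hence $\max_i|\hat\lambda^Tg(X_i,\beta)|=o_p(1)$ uniformly. The vector
$$s(\beta)=\sum_i\frac{g(X_i,\beta)}{1+\hat\lambda^Tg(X_i,\beta)}$$
vanishes at $\beta_0$. The operator norm bounds show that its derivative is $O_p(n)$, so $|s(\beta)|=O_p(nt_n)$.

Apply Lemma 7.1 to the summands of $s(\beta)$ with $H=nI/2$. Its condition holds with probability tending to one, because $\sqrt D\,t_n\to0$. This proves existence and the first bound. It also shows that $u_i=\hat\lambda(\beta)^Tg(X_i,\beta)$ is uniformly $o_p(1)$.

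Now use the notation (6.1) at $\beta$, with $b_i=\dot g(X_i,\beta)$. Implicit differentiation gives
$$\ddot R_n(\beta)=\sum_i\Bigl\{\frac{\hat\lambda(\beta)^T\ddot g(X_i,\beta)}{1+u_i}-y_i^2\Bigr\}+w^TA^{-1}w .$$
The sum is $O_p(n)\,|\hat\lambda(\beta)|=o_p(n)$, and $A/n=I+o_p(1)$. The average of the $b_i$ is within $O_p(\sqrt{D/n})+K\sqrt D\,t_n$ of $\mu$. As in Step 3 of the proof of Theorem 3.1, it follows that $|w/n-\mu|=o_p(1)$. Since $|\mu|\le K$, the result follows. ∎

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer, New York.

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. Springer, New York.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117** 55–93.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

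Ertefaie, A., Li, Y. and van der Laan, M. J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

Kooperberg, C. (1998). Bivariate density estimation with an application to survival analysis. *J. Comput. Graph. Statist.* **7** 322–341.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

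Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77** 687–719.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22** 300–325.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90** 533–549.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

Stute, W. and Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21** 1591–1607.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

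van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* **24** 596–627.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* **24** 862–878.

Wu, Y. and Zhang, Y. (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Ann. Statist.* **40** 1609–1636.
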